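\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\FNP}{\mathrm{FNP}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cp}{\mathcal{C}_p(\eta)}

\begin{document}

\title{\bf The Exact Phase Diagram for Including Randomly Located Weak Signals Under Unknown Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how weak sparse signals can be and still be retained when the noise has an arbitrary unknown correlation matrix. We study $p$ Gaussian statistics, of which a randomly located fraction $p^{-\gamma}$ have a common mean $\sqrt{2r\log p}$. The only condition on dependence is that the mean absolute correlation is at most $p^{-\eta}$, which is no condition when $\eta=0$. For every $\gamma$ and $\eta$ we find the exact boundary in $r$. Above it, a data-driven threshold controls the false negative proportion while selecting a polynomially small fraction of the variables. Below it, the signals are undetectable in the worst case, and every rule that is valid for all intensities must select as many variables as random selection does. If the number of signals is known up to a factor $p^{o(1)}$, our selected set has the minimax size, up to such a factor, everywhere above the boundary. We also find the exact boundary for making discoveries with a controlled false discovery proportion. Both boundaries are explicit and lie strictly below the earlier sufficient condition of Jeng and Hu wherever that condition is positive, except that the discovery boundary may exceed it for relatively dense signals. The proofs rest on a tail inequality valid for all Gaussian correlation matrices and on a least favorable family of random block matrices.
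\end{abstract}

\section{Introduction}

The first stage of a large study often serves to produce a candidate list. A genetic variant or a brain voxel left off that list is not examined again. The investigator therefore wants a short list that holds most of the signals, even if few of them are individually significant. The statistics used to build the list are correlated, sometimes very strongly, and their correlation matrix may be unavailable.

For independent statistics, the possibilities are described by a phase diagram. Let a randomly located fraction $p^{-\gamma}$ of $p$ normal statistics have mean $\sqrt{2r\log p}$. The detection boundary is $r=(\gamma-1/2)_+$ for $\gamma\le 3/4$ and $r=(1-\sqrt{1-\gamma})^2$ for $\gamma>3/4$ (Ingster, 1997; Donoho and Jin, 2004). Above it the signal proportion can be estimated (Cai, Jin and Low, 2007). A set consisting mostly of signals can be found when $r>(1-\sqrt{1-\gamma})^2$, and signals can be separated from noise when $r>\gamma$; see Cai and Sun (2017).

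Jeng and Hu (2020) added dependence to this diagram by writing the mean absolute correlation as $p^{-\eta}$. They gave the sufficient condition
\begin{equation}\label{eq:JH}
r>\min\{\gamma,\ 2\gamma-\eta\}
\end{equation}
for efficient control of the false negative proportion (FNP), allowing arbitrary signal locations and unequal intensities; see also Jeng (2021) and Jeng, Hu, Sun and Li (2024). They gave no converse. Their work leaves open what the phase diagram of the classical model, with random locations and a common intensity, becomes under this calibration. In particular, it leaves open whether any unclassifiable signal can be retained when nothing is known about the correlations.

In this paper, we determine that diagram for all $\gamma\in(0,1)$ and $\eta\in[0,1]$. It is governed by the equation
\begin{equation}\label{eq:Psi}
\Psi(r):=\frac{(\gamma+r)^2}{4r}+\sum_{k\ge1}\bigl(\gamma-(2k-1)r-2\sqrt{\eta r}\bigr)_+=1 .
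\end{equation}
Its root in $(0,\gamma)$ is the minimax boundary for making discoveries. The minimax boundaries for detection and for signal inclusion coincide. They equal the same root, or $(\gamma-\eta/2)_+$ if this is smaller and $\gamma\le3\eta/4$. For example, with $\gamma=1/2$ and no restriction on the correlations, (\ref{eq:JH}) asks for $r>1/2$, while the exact boundary is $r=1/6$. If $\gamma\ge3/4$ and $\eta\ge1-\gamma$, unknown dependence does not move the detection boundary at all.

The sum in (\ref{eq:Psi}) has no counterpart under independence. Randomly located signals create a thinned and shifted copy of the empirical distribution of the noise. Correlated noise can conceal this copy, but the noise that does so is copied in turn, and so on. We show that a Gaussian vector can keep this up only for a limited distance into its tail, whatever its correlation matrix.

The closest earlier work on detection is Hall and Jin (2008). For a family of strongly dependent stationary processes, they showed that higher criticism succeeds above a rescaled version of the independent boundary, whose linear part is our line $\gamma-\eta/2$. They also showed that the maximum retains its power when correlations vanish beyond a lag of order $p^{\gamma}$. Hall and Jin (2010) and Kotekal and Gao (2021) obtained optimality results for structured correlation matrices. Wang, Yang and Tsybakov (2024) studied minimax rates over classes of covariance matrices with arbitrary signal locations. Wei (2026) bounded the false discovery rate of the Benjamini--Hochberg procedure under arbitrary Gaussian dependence, a result about validity and not power. To our knowledge, the boundary (\ref{eq:Psi}) and the matching lower bounds are new.

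\section{Method and Theory}

We observe one vector
\begin{equation}\label{eq:model}
Z_j=\xi_j+A\cdot 1\{j\in I_1\},\qquad j=1,\dots,p,\qquad \xi\sim N_p(0,\Sigma).
\end{equation}
Each index belongs to the signal set $I_1$ with probability $\pi$, independently of the other indices and of $\xi$. The intensity $A\ge0$, the proportion $\pi$ and the correlation matrix $\Sigma=(\sigma_{ij})$ are unknown. Following Jeng and Hu (2020), we measure dependence by $\bar\rho=p^{-2}\sum_{ij}|\sigma_{ij}|$, and we set
\[
\Cp=\{\Sigma:\ \bar\rho\le p^{-\eta}\},\qquad \eta\in[0,1].
\]
Thus $\mathcal C_p(0)$ contains all correlation matrices, and $\mathcal C_p(1)$ contains only the identity. Let $s=|I_1|$. For a selected set $\hat S$, the false negative and false discovery proportions are
\[
\FNP(\hat S)=\frac{|I_1\setminus\hat S|}{\max\{s,1\}},\qquad
\FDP(\hat S)=\frac{|\hat S\setminus I_1|}{\max\{|\hat S|,1\}}.
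\]
For $\hat S=\{j:Z_j>t\}$ we write $\FNP(t)$, $\FDP(t)$ and $R(t)=|\hat S|$. Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and
\[
L=\sqrt{2\log p},\qquad h=\sqrt L,\qquad \ell=L^4 .
\]

The method takes as input two levels $\alpha,\beta\in(0,1)$, a value of $\eta$, and an upper bound $\bar\pi\le1/4$ on $\pi$. Without prior information one takes $\eta=0$ and $\bar\pi=1/4$. We first bound the right tail of the noise by a displaced left tail of the data:
\[
U(t)=2\,\#\{j:Z_j<-t+2h\}+2\ell .
\]
The upper cutoff $\hat u$ is the smallest integer $t\ge0$ with $U(t)\le\alpha R(t)$, and $\hat u=\infty$ if there is none.

Next we bound $A$ from below. Let $w(t)=\min\{\bar\Phi(t),\ (p^{-\eta}\bar\Phi(t))^{1/2}\}$. Call $b\ge0$ \emph{plausible} if it meets three conditions.
\begin{itemize}
\item[(C1)] For all real $t$, $\ R(t)\le U(t)+2\bar\pi\,U(t-b)+\ell$.
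\item[(C2)] For all $b\le u\le t$, $\ R(t)\le \exp(L^{7/4})\bigl[R(u)\,e^{-\{(t-b)^2-(u-b)^2\}/2}+1\bigr]$.
\item[(C3)] There is $q\in[0,\bar\pi]$ such that, for all integers $0\le t\le L^2$,
\[
\bigl|R(t)/p-(1-q)\bar\Phi(t)-q\bar\Phi(t-b)\bigr|
\le \ell\Bigl[w(t)+q\,w(t-b)+\sqrt{q\bar\Phi(t-b)/p}\Bigr].
\]
\end{itemize}
Let $\hat A$ be the infimum of the plausible values, with $\hat A=0$ if there are none. The lower cutoff is
\[
\hat t=\hat A+\Phi^{-1}(\beta-L^{-2})\quad\text{if }\eta>0,
\qquad \hat t=\hat A-h\quad\text{if }\eta=0 .
\]
Variables above $\hat u$ are reported as discoveries, and variables above $\hat t$ are retained as candidates.

The ingredients have the following origins. (1) The use of two cutoffs follows Jeng (2013) and the discussion in Jeng and Hu (2020). (2) Counting in the left tail is the idea of Barber and Cand\`es (2015) and Arias-Castro and Chen (2017). Without a displacement such as $2h$, it can fail under Gaussian dependence (Zhang, 2026). (3) Condition (C2) is a one-sided, finite-difference relative of Tweedie's formula (Efron, 2011). (4) Condition (C3) adapts the confidence envelope of Cai, Jin and Low (2007).

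\subsection{The phase diagram under unknown dependence}

The first result says that both error proportions are controlled at every signal intensity.

\begin{theorem}\label{thm:valid}
Consider model (\ref{eq:model}) with $\alpha,\beta,\eta$ fixed. As $p\to\infty$,
\[
P\bigl(\hat A\le A,\ \ \FNP(\hat t)\le\beta,\ \ \FDP(\hat u)\le\alpha\bigr)\to1
\]
uniformly over $\Sigma\in\Cp$, $A\ge0$ and $(\log p)^3/p\le\pi\le\bar\pi\le1/4$.
\end{theorem}

To describe power, we use the calibration
\begin{equation}\label{eq:calib}
\pi=p^{-\gamma},\qquad A=\sqrt{2r\log p},\qquad \gamma\in(0,1),\quad r>0 .
\end{equation}
The function $\Psi$ in (\ref{eq:Psi}) is continuous and strictly decreasing on $(0,\gamma]$, from $\infty$ to $\gamma$. Let $r_1=r_1(\gamma,\eta)$ be the root of $\Psi(r)=1$ in $(0,\gamma)$. Define
\[
r_2=\begin{cases}(\gamma-\eta/2)_+,&\gamma\le3\eta/4,\\ \infty,&\gamma>3\eta/4,\end{cases}
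\qquad\qquad r^*=\min\{r_1,r_2\}.
\]

\begin{theorem}\label{thm:upper}
Consider (\ref{eq:model}) and (\ref{eq:calib}) with $\pi\le\bar\pi\le1/4$. There is $c=c(\gamma,r,\eta)>0$ such that, for every $\varepsilon>0$, the following hold with probability tending to one, uniformly over $\Sigma\in\Cp$.
\begin{itemize}
\item[(a)] If $r>r_1$, then $R(\hat u)\ge p^c$.
\item[(b)] If $r>r^*$, then $\hat A\ge cL$ and $R(\hat t)\le p^{1-c}$.
\item[(c)] If $r>r^*$ and $\bar\pi=p^{-\gamma+o(1)}$, then $R(\hat t)\le p^{1-\min\{r,\gamma\}+\varepsilon}$.
\end{itemize}
\end{theorem}

In particular, when $r>r^*$, the test that rejects $A=0$ if $\hat A>0$ has both error probabilities tending to zero uniformly over $\Cp$. Neither $\hat u$ nor (C1) involves $\eta$. As the proof shows, for $r>r_1(\gamma,\eta)$ the three conclusions therefore persist if the method is run with input $0$ in place of $\eta$.

Each part of Theorem \ref{thm:upper} has a matching converse.

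\begin{theorem}\label{thm:lower}
Consider (\ref{eq:model}) and (\ref{eq:calib}), and fix $\varepsilon>0$. The tests and selection rules $\hat S=\hat S(Z)$ below may depend on $\gamma$, $r$ and $\eta$.
\begin{itemize}
\item[(a)] If $r<r_1$, then every rule satisfies $\sup_{\Sigma\in\Cp}P(|\hat S\cap I_1|\le\varepsilon|\hat S|)\to1$.
\item[(b)] If $r<r^*$, then for every test of $A=0$ the two error probabilities, each maximized over $\Cp$, have sum at least $1-o(1)$. Moreover, suppose that a rule satisfies $P(\FNP(\hat S)\le\beta)\to1$ for $\pi=p^{-\gamma}$, uniformly over $\Cp$ and over all positive intensities. Then at $A=\sqrt{2r\log p}$,
\[
\sup_{\Sigma\in\Cp}P\bigl(|\hat S|\ge(1-\beta-\varepsilon)p\bigr)\to1 .
\]
\item[(c)] For any $r>0$ and $\Sigma=I$, every rule with $P(\FNP(\hat S)\le\beta)\to1$ satisfies $P(|\hat S|\ge p^{1-\min\{r,\gamma\}-\varepsilon})\to1$.
\end{itemize}
\end{theorem}

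A fraction $1-\beta$ is what one would select by ignoring the data. Hence, for known $\gamma$, the minimax size of a valid candidate list jumps at $r^*$ from the size needed by random selection to $p^{1-\min\{r,\gamma\}+o(1)}$. The latter is the size needed under independence by someone who knows $A$ and $\pi$.

Two special cases are easy to compute. If $\gamma+\eta\ge1$, the sum in (\ref{eq:Psi}) vanishes at the root, and $r_1=(1-\sqrt{1-\gamma})^2$. If $\eta=0$ and $\gamma=1/k$ for an integer $k\ge2$, then $r^*=r_1=1/\{k(2k-1)\}$. Table \ref{tab} gives further values.

\begin{table}[h]
\centering
\caption{The exact boundaries and the sufficient condition (\ref{eq:JH}).}\label{tab}
\begin{tabular}{cc|c|cc|c}
\hline
$\gamma$&$\eta$&Condition (\ref{eq:JH})&Discovery $r_1$&Inclusion $r^*$&$r^*$ for $\Sigma=I$\\
\hline
0.25&0&0.250&0.036&0.036&0\\
0.50&0&0.500&0.167&0.167&0\\
0.50&0.25&0.500&0.098&0.098&0\\
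0.50&0.90&0.100&0.086&0.050&0\\
0.75&0&0.750&0.524&0.524&0.250\\
0.75&0.25&0.750&0.250&0.250&0.250\\
\hline
\end{tabular}
\end{table}

\subsection{FNP control with unknown number of signals}

Parts (a) and (b) of Theorem \ref{thm:upper} need no information on the number of signals, while part (c) needs its order of magnitude. In much of the diagram this requirement can be removed, and the realized FNP converges to its nominal level. Let
\[
\theta=\min\{\eta,\ 1-\gamma\},\qquad r_3=(\sqrt{\gamma+\theta}-\sqrt\theta)^2 .
\]

\begin{proposition}\label{prop:exact}
Consider (\ref{eq:model}) and (\ref{eq:calib}) with $\eta>0$, $r>\min\{r_2,r_3\}$ and any $\bar\pi\in[\pi,1/4]$. Uniformly over $\Sigma\in\Cp$,
\[
\hat A=A+o_P(1/L),\qquad \FNP(\hat t)=\beta+o_P(1),
\]
and $P(R(\hat t)\le p^{1-\min\{r,\gamma\}+\varepsilon})\to1$ for every $\varepsilon>0$.
\end{proposition}

We have $\Psi(r_3)=\gamma+\theta$. So for $\eta>0$ the proposition covers the entire region $r>r^*$ whenever $\gamma+\eta\ge1$ or $r_2\le r_1$.

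The condition of the proposition is strictly weaker than (\ref{eq:JH}) whenever $\gamma>\eta/2>0$. Indeed, $r_2=(2\gamma-\eta)/2$ if $\gamma\le3\eta/4$. If $3\eta/4<\gamma<\eta$, then $r_3\le(\sqrt\eta-\sqrt{\eta-\gamma})^2<2\gamma-\eta$. If $\gamma\ge\eta$, then $r_3<\gamma$. Since $r_1\le r_3$ and $r_1<\gamma$, it follows that $r^*$ is strictly below the right side of (\ref{eq:JH}) whenever the latter is positive.

\subsection{Additional insight on the boundary}

We explain (\ref{eq:Psi}) informally, and fix notation for the proofs. Suppose that a fraction $p^{-J(y)}$ of the noise exceeds $yL$. The signals then produce a copy, of fraction $p^{-\gamma-J(y)}$, above $(y+\sqrt r)L$. The copy is nonempty if $\gamma+J(y)<1$. In that case the noise conceals it only if $J(y+\sqrt r)\le J(y)+\gamma$.

The noise is subject to two constraints. The bound on $\bar\rho$ forces $J(y)=y^2$ up to $\sqrt\eta$. Gaussianity alone forces $J(y)-y^2$ to be nondecreasing, as Lemma \ref{lem:decay} shows. The second constraint makes concealment impossible once $2y\sqrt r+r>\gamma$. The signals can therefore hide only if their copy has run out by that point.

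For $a>0$, $g>a^2$ and $y_0\ge0$, define
\begin{equation}\label{eq:J}
y^*=\frac{g-a^2}{2a},\qquad y_i=y_0+ia,\qquad
J(y)=y^2+\sum_{i\ge0:\ y_i<|y|}2a\,(y^*-y_i)_+ .
\end{equation}
At $(a,g,y_0)=(\sqrt r,\gamma,\sqrt\eta)$, this $J$ describes the thinnest tail that conceals every copy originating below $y^*$. Direct calculation gives
\begin{equation}\label{eq:identity}
g+J(y^*)=\frac{(g+a^2)^2}{4a^2}+\sum_{k\ge1}\bigl(g-(2k-1)a^2-2ay_0\bigr)_+ .
\end{equation}
The right side is continuous in $(a,g,y_0)$ and equals $\Psi(r)$ at $(\sqrt r,\gamma,\sqrt\eta)$. Each positive term corresponds to one more round of copying.

\section{Conclusion and Discussion}

For randomly located signals of a common positive intensity in Gaussian noise, we have found the exact boundaries for detection, inclusion and discovery under a bound on the mean absolute correlation. Off the boundary itself, every signal that is detectable in the minimax sense can be retained in a list of polynomially small relative size. This includes unclassifiable signals at every sparsity level, even when the correlations are unrestricted.

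Random locations are essential for the improvement over (\ref{eq:JH}). Let $\eta<1$ and $r<\kappa<\min\{\gamma,2\gamma-\eta\}$. Take $\lfloor p^\kappa\rfloor$ independent groups of $\lfloor p^{1-\gamma}\rfloor$ identical noise variables, with all other variables independent. This matrix lies in $\Cp$ for large $p$. If the signals fill one group chosen at random, we face one shifted variable among $\lfloor p^\kappa\rfloor$, which is undetectable since $r<\kappa$.

The results on $\hat u$ hold, with the same proofs, for unequal intensities $A_j\ge A$. The results on $\hat t$ use the common intensity, and the construction of $U$ uses the positivity of the signals. For $r^*<r\le\min\{r_2,r_3\}$, we have not determined whether the optimal list size is attainable without knowing $\gamma$, or whether a threshold can make the FNP converge to $\beta$. Finally, the margins in the method were chosen for the asymptotic analysis. They are conservative, and a finite-sample calibration remains to be developed.

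\section{Appendix}

The symbols $c$ and $C$ denote positive constants that may change between occurrences. All statements are for large $p$, and ``with high probability'' means with probability tending to one, uniformly over the parameters under consideration. We use two standard facts.
\begin{itemize}
\item A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by at least $x$ with probability at most $e^{-x^2/2}$ (Boucheron, Lugosi and Massart, 2013, Theorem 5.6).
\item If $f(\xi_1)$ is square integrable, then $|\mathrm{Cov}(f(\xi_i),f(\xi_j))|\le|\sigma_{ij}|\,\mathrm{Var}f(\xi_1)$ (Gebelein, 1941).
\end{itemize}
Define
\[
N(t)=\#\{j:\xi_j>t\},\quad N^-(t)=\#\{j:\xi_j<-t\},\quad N_1(t)=\#\{j\in I_1:\xi_j>t\}.
\]
For $\Sigma\in\Cp$, the second fact gives
\begin{equation}\label{eq:var}
\mathrm{Var}\{N(t)/p\}\le p^{-\eta}\bar\Phi(t),\qquad \E|N(t)/p-\bar\Phi(t)|\le2w(t).
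\end{equation}

\subsection{Proof of Theorem \ref{thm:valid}}

Let $\xi_{(1)}\ge\dots\ge\xi_{(p)}$ be the ordered noise variables. Define the deterministic nonincreasing function
\[
n(t)=\#\{k:\E\xi_{(k)}>t\}.
\]
Since $|\E\xi_{(k)}|\le L$, we have $n(t)=0$ for $t\ge L$ and $n(t)=p$ for $t<-L$. Since $\E\xi_{(k)}=-\E\xi_{(p+1-k)}$, we have $n(-h)\ge p/2$. The next two lemmas hold for every correlation matrix and are proved in Section \ref{sec:lemmas}.

\begin{lemma}\label{lem:conc}
With probability at least $1-e^{-L/10}$, both $N(t)$ and $N^-(t)$ lie in $[n(t+h),\,n(t-h)]$ for all real $t$.
\end{lemma}

\begin{lemma}\label{lem:decay}
There is an absolute constant $C$ such that, for all $-h\le u\le t$,
\[
n(t)\le n(u)\exp\{-(t^2-u^2)/2+CL^{3/2}\}.
\]
\end{lemma}

On the event of Lemma \ref{lem:conc}, it follows that
\begin{equation}\label{eq:decayN}
N(t)\le N(u)\exp\{-(t^2-u^2)/2+CL^{3/2}\},\qquad 0\le u\le t .
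\end{equation}
To see this, we may assume $N(t)\ge1$, so that $t\le L+h$. If $t-u\le2h$, monotonicity suffices. Otherwise apply Lemma \ref{lem:decay} to $u+h\le t-h$.

Given $\xi$, there are at most $2p+2$ sets of the form $\{j:\xi_j>t\}$ or $\{j:\xi_j<-t\}$. By Bernstein's inequality, such a set of size $m$ contains between $\pi m/2-\ell$ and $2\pi m+\ell$ signals, except with probability $2e^{-c\ell}$. Let $\mathcal E$ be the event that this holds for all these sets and that the conclusion of Lemma \ref{lem:conc} holds. Then $\mathcal E$ has high probability. On $\mathcal E$,
\begin{equation}\label{eq:R}
\max\{N(t),\ \pi N(t-A)/2-\ell\}\le R(t)\le N(t)+2\pi N(t-A)+\ell ,
\end{equation}
because $\max\{N(t),N_1(t-A)\}\le R(t)\le N(t)+N_1(t-A)$. Since $\pi\le1/4$, we also have $N^-(t)/2-\ell\le\#\{j:Z_j<-t\}\le N^-(t)$. Hence $N^-(t-2h)\le U(t)\le2N^-(t-2h)+2\ell$, which gives
\begin{equation}\label{eq:U}
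N(t)\le U(t)\le2n(t-3h)+2\ell .
\end{equation}
There are at most $N(t)$ false positives above $t$. Thus $\FDP(\hat u)\le\alpha$ on $\mathcal E$.

Next we show that $A$ is plausible with high probability. Condition (C1) follows from (\ref{eq:R}) and (\ref{eq:U}). For (C2), let $A\le u\le t$ and $\chi=e^{-\{(t-A)^2-(u-A)^2\}/2}$, so that $e^{-(t^2-u^2)/2}\le\chi\le1$. By (\ref{eq:decayN}) and (\ref{eq:R}),
\[
R(t)\le e^{CL^{3/2}}\chi\{N(u)+2\pi N(u-A)\}+\ell\le5e^{CL^{3/2}}\{\chi R(u)+\ell\},
\]
which implies (C2). For (C3), take $q=\pi$. Given $\xi$, the difference $R(t)-N(t)$ is binomial with parameters $N(t-A)-N(t)$ and $\pi$. By (\ref{eq:var}), the left side of (C3) therefore has mean at most twice the bracket on its right side. By Markov's inequality, (C3) fails with probability at most $2(L^2+1)/\ell\to0$. So $\hat A\le A$ with high probability.

Finally, fix a deterministic $z$. Given $s\ge1$, the set $I_1$ is uniformly distributed, and Gebelein's inequality yields
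\begin{equation}\label{eq:fnp}
\E\{\FNP(A+z)\mid s\}=\Phi(z),\qquad \mathrm{Var}\{\FNP(A+z)\mid s\}\le s^{-1}+p^{-\eta}.
\end{equation}
Also $s\ge cL^6$ with high probability. If $\eta>0$, apply Chebyshev's inequality with $z=\Phi^{-1}(\beta-L^{-2})$. If $\eta=0$, apply Markov's inequality with $z=-h$. In both cases $\FNP(\hat t)\le\FNP(A+z)\le\beta$ with high probability. \qed

\subsection{Proofs of Lemmas \ref{lem:conc} and \ref{lem:decay}}\label{sec:lemmas}

Write $\xi=\Sigma^{1/2}\zeta$ with $\zeta$ standard Gaussian. The rows of $\Sigma^{1/2}$ are unit vectors, so each $\xi_{(k)}$ is a $1$-Lipschitz function of $\zeta$. Fix $t$. If $N(t)<k:=n(t+h/2)$, then $\xi_{(k)}\le t<\E\xi_{(k)}-h/2$. If $N(t)\ge k:=n(t-h/2)+1$, then $\xi_{(k)}>t\ge\E\xi_{(k)}+h/2$. Each event has probability at most $e^{-L/8}$, and the same holds for $-\xi$. Take a union bound over the integers $|t|\le2L$. Monotonicity, together with the constancy of $n$ on each side of $[-L,L]$, extends the bounds to all real $t$ with $h$ in place of $h/2$. This proves Lemma \ref{lem:conc}.

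For Lemma \ref{lem:decay} we apply Gaussian integration by parts to a log-partition function, a device familiar from spin glass theory (Talagrand, 2011). The potential is chosen to localize the identity in the tail.

We may assume $n(t)\ge1$, so that $t\le L$ and $n(u)\ge1$. Put $y=u+3h\ge2h$. If $t<y+h$, then $t^2-u^2\le CL^{3/2}$ and monotonicity suffices. So let $y+h\le t$. With $\kappa=1-1/L$, define
\[
\psi(v)=\frac\kappa2(v^2-y^2)-L^2(y-v)_+^2,\qquad
D(v)=\psi''(v)+\psi'(v)^2-v\psi'(v).
\]
Let $W=\sum_je^{\psi(\xi_j)}$, $F=\log W$ and $\nu_j=e^{\psi(\xi_j)}/W$. Then
\[
\partial_jF=\nu_j\psi'(\xi_j),\qquad
\partial_i\partial_jF=1\{i=j\}\,\nu_j\{\psi''(\xi_j)+\psi'(\xi_j)^2\}-\partial_iF\,\partial_jF .
\]
The function $\psi'$ is Lipschitz, these derivatives grow polynomially, and $P(\xi_j=y)=0$. So integration by parts in $\zeta$ gives $\E\sum_j\xi_j\partial_jF=\E\sum_{ij}\sigma_{ij}\partial_i\partial_jF$. Rearranging,
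\begin{equation}\label{eq:ibp}
\E\sum_j\nu_jD(\xi_j)=\E\,(\nabla F)^T\Sigma\,\nabla F\ \ge\ 0 .
\end{equation}

For $v>y$, we have $v^2\ge4L$ and hence $D(v)=\kappa(1-v^2/L)\le-1$. For $v=y-x$ with $x>0$, we have $|D(v)|+1\le CL^4(1+x^2)$ and $\psi(v)\le-L^2x^2/2$. Therefore $\{D(v)+1\}e^{\psi(v)}$ is at most $0$ for $v>y$, at most $CL^4$ for $y-1<v<y$, and at most $CL^4/p$ for $v\le y-1$. On the event of Lemma \ref{lem:conc}, this gives
\[
\sum_j\{D(\xi_j)+1\}e^{\psi(\xi_j)}\le CL^4\{N(y-1)+1\}\le C_1L^4n(u).
\]
On the same event, $W\ge N(t-h)e^{\psi(t-h)}\ge n(t)e^{\psi(t-h)}$.

Suppose that $n(t)e^{\psi(t-h)}\ge2C_1L^4n(u)$. Then $\sum_j\nu_jD(\xi_j)\le-1/2$ on that event. In all cases this sum is at most $CL^4(L^2+\max_j\xi_j^2)$. By the Cauchy--Schwarz inequality, the complementary event contributes at most $CL^6e^{-L/20}\to0$ to its mean. This contradicts (\ref{eq:ibp}). Hence $n(t)<2C_1L^4n(u)e^{-\psi(t-h)}$. The lemma follows from $\psi(t-h)\ge(t^2-u^2)/2-CL^{3/2}$. \qed

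\subsection{Proof of Theorem \ref{thm:upper}}

The following lemma says that above $r_1$ the copy made by the signals dominates the noise somewhere. It is proved in Section \ref{sec:chain}.

\begin{lemma}\label{lem:chain}
If $r>r_1$, there is $\delta>0$ such that, for all large $p$ and all $\Sigma\in\Cp$, some $\tau\ge-h$ satisfies
\[
\pi\,n(\tau)\ge p^\delta\max\{1,\ n(\tau+A-\delta L)\}.
\]
\end{lemma}

Let $r>r_1$, and work on the event that $\mathcal E$ holds and $A$ is plausible. Put $t=\lfloor\tau+A-h\rfloor\ge0$. By (\ref{eq:R}), (\ref{eq:U}) and the lemma,
\[
R(t)\ge\pi n(\tau)/2-\ell,\qquad U(t)\le2n(\tau+A-5h)+2\ell=o(\pi n(\tau)).
\]
So $\hat u\le t$ and $R(\hat u)\ge p^\delta/3$. This proves (a).

Let $b$ be plausible. Condition (C1) at this $t$, together with (\ref{eq:U}), gives
\begin{equation}\label{eq:b}
n(\tau+A-b-5h)\ge\frac{\pi}{12\bar\pi}\,n(\tau).
\end{equation}
The right side is at least $\pi n(\tau)/3>n(\tau+A-\delta L)$. Hence $b\ge\delta L-5h$, and so $\hat A\ge\delta L/2$.

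Now let $\bar\pi=p^{-\gamma+o(1)}$, and put $x=A-b-5h$. If $x>0$, then (\ref{eq:b}) and Lemma \ref{lem:decay} give $x^2-2hx\le(\tau+x)^2-\tau^2\le o(L^2)$. Hence $\hat A\ge A-o(L)$.

If $r>r_2$, then $\eta>0$, and Proposition \ref{prop:exact} gives $\hat A=A+o_P(1)$. The proof of that estimate does not use the present theorem.

It remains to count the selected variables. We have $\hat t\ge\hat A-h$. For fixed $z>0$, on the event $\{\hat t\ge zL\}$,
\begin{equation}\label{eq:size}
R(\hat t)\le s+N(zL)=O_P(p^{1-\gamma}+p^{1-z^2}).
\end{equation}
A small $z$ gives (b), and $z$ slightly below $\sqrt r$ gives (c). \qed

\subsection{Proof of Lemma \ref{lem:chain}}\label{sec:chain}

The conclusion is preserved when $A$ increases. So we may assume $r_1<r<\gamma$, and then $\Psi(r)<1$. Use (\ref{eq:J}) with
\[
a=\sqrt r-\delta,\qquad g=\gamma+\delta,\qquad y_0=(\sqrt\eta-\delta)_+ .
\]
Put $z=y^*+\delta$ and $\Lambda=\sum_{i\ge0}2a(y^*-y_i)_+$. By (\ref{eq:identity}), we can fix $\delta>0$ so small that $g+z^2+\Lambda<1$.

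For $y\ge0$ let $H(y)=1-y^2-\log_p n(yL-h)$, with $H(y)=\infty$ if the count is zero. Lemma \ref{lem:decay} gives
\begin{equation}\label{eq:Hmono}
H(y)\le H(y')+o(1)\qquad\text{for fixed }0\le y\le y'.
\end{equation}
We also have $H(y_0)\le o(1)$. If $y_0=0$, this follows from $n(-h)\ge p/2$. Otherwise $y_0^2<\eta$, so (\ref{eq:var}) and Lemma \ref{lem:conc} give $p\bar\Phi(y_0L)/2\le N(y_0L)\le n(y_0L-h)$ with positive probability.

Suppose that the conclusion fails along a sequence of $p$ and $\Sigma$. Its failure at $\tau=yL-h$ means that
\begin{equation}\label{eq:step}
g+y^2+H(y)\le1\quad\Longrightarrow\quad H(y+a)\le H(y)+2a(y^*-y).
\end{equation}
Let $k$ be the first index with $y_k\ge z$. We claim that $H(y_i)\le\sum_{j<i}2a(y^*-y_j)_++o(1)$ for $i\le k$. This holds for $i=0$. If it holds for some $i<k$, then $g+y_i^2+H(y_i)\le g+z^2+\Lambda+o(1)<1$, and (\ref{eq:step}) gives it for $i+1$.

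By (\ref{eq:Hmono}), it follows that $H(z)\le H(y_k)+o(1)\le\Lambda+o(1)$. So (\ref{eq:step}) applies at $z$ and yields $H(z+a)\le H(z)-2a\delta$. This contradicts (\ref{eq:Hmono}). \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We construct a prior on $\Sigma$ under which the copy made by the signals is smaller than the random fluctuation of the noise at every location. Steps 1--5 assume $\eta<1$ and $r<r_1$.

\medskip\noindent\emph{Step 1: the tail profile.}
Since $\Psi(r)>1$, by (\ref{eq:identity}) we can choose $a>\sqrt r$, $g\in(a^2,\gamma)$ and $y_0>\sqrt\eta$ with $g+J(y^*)>1$. The function $J$ is even and equals $y^2$ on $[0,y_0]$, and $J(y)-y^2$ is nondecreasing in $|y|$. An interval $[y,y+a)$ contains at most one $y_i$. Hence, for $0\le y\le y^*$,
\[
J(y+a)-J(y)\le2ay+a^2+2a(y^*-y)=g .
\]
Put $G(x)=\gamma+J(x-\sqrt r)$, and take $0<\delta\le\min\{\gamma-g,\ a-\sqrt r\}$. Call $x\ge0$ \emph{active} if $G(x)\le1+\delta$. For active $x$, the point $y=|x-\sqrt r|$ has $g+J(y)\le1$, so $y<y^*$. Since $x+\delta\le y+a$, we obtain
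\begin{equation}\label{eq:P1}
G(x)\ge J(x+\delta)+\delta .
\end{equation}
In particular, active points satisfy $x\le1$. Active points $x\ge\sqrt\eta$ also satisfy
\begin{equation}\label{eq:P2}
2G(x)\ge\eta+x^2+\delta .
\end{equation}

If $r<r^*$, then (\ref{eq:P2}) holds on $[0,\sqrt\eta]$ as well, after decreasing $\delta$. Indeed,
\[
2G(x)-\eta-x^2\ge Q(x):=(x-2\sqrt r)^2+2\gamma-\eta-2r ,
\]
and it suffices to show that $Q>0$ on this interval. This is clear if $r<\gamma-\eta/2$. Otherwise $r<r_2$ forces $\gamma>3\eta/4$, so that $r>\eta/4$. The minimum of $Q$ is then $Q(\sqrt\eta)=2(\gamma+r-2\sqrt{\eta r})$. If this were not positive, the sum in (\ref{eq:Psi}) would vanish and we would have $\Psi(r)\le\eta$, a contradiction.

\medskip\noindent\emph{Step 2: the prior.}
Fix $0<\epsilon\le\delta^2/10$ with $\eta+3\epsilon<y_0^2$. Let $\mathcal T$ be the set of integers $t\ge0$ for which $x=t/L$ is active, so that $|\mathcal T|\le L+1$. We generate blocks in independent layers. A layer with parameters $(\lambda,v)$ has a Poisson$(\lambda)$ number of blocks. Each block has a weight uniform on $[v,2v]$ and a position $X\sim N(0,1-L^{-2})$, all independent. We use
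\begin{itemize}
\item a base layer with $\lambda=p^{\eta+3\epsilon}$ and $v=1/\lambda$;
\item for each $t\in\mathcal T$, a layer with $\lambda_t=p^{x^2+3\epsilon}$ and $v_t=p^{-G(x)+\epsilon}$, where $x=t/L$.
\end{itemize}
When proving (a), we omit the layers with $x<\sqrt\eta$. In both parts, therefore, every layer $t$ that is used satisfies (\ref{eq:P2}). Let $\omega$ be the random measure that puts the weight of each block at its position. The total weight of the base layer tends to $3/2$. By (\ref{eq:P1}), the other layers have expected total weight $O(Lp^{4\epsilon-\delta})$. So $1\le\omega(\mathbb R)\le2$ with high probability.

Assign each index $j$ independently to a block, with probability proportional to weight. Let $\xi_j$ be the position of its block plus an independent $N(0,L^{-2})$ variable. Given the weights and the assignment, $\xi\sim N_p(0,\Sigma)$, where $\Sigma$ is nonsingular, with correlation $1-L^{-2}$ within blocks and $0$ between blocks. If there are no blocks, take $\Sigma=I$. This defines the prior.

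When $\omega(\mathbb R)\ge1$, the conditional mean of $\bar\rho$ given the weights is at most $1/p$ plus the sum of the squared weights. By (\ref{eq:P2}), that sum has mean at most
\[
4p^{-\eta-3\epsilon}+4(L+1)p^{-\eta-\delta+5\epsilon}=o(p^{-\eta}).
\]
Hence the prior gives $\Cp$ probability tending to one.

Let $\phi_L(z)=L\phi(Lz)$. Let $\omega^+$ be the measure $\omega$ shifted to the right by $A$ and multiplied by $\pi/(1-\pi)$. Given $\omega$, the $Z_j$ are independent and identically distributed. Their density is proportional to $(\omega+\omega^+)*\phi_L$ under (\ref{eq:calib}), and to $\omega*\phi_L$ when the intensity is zero.

\medskip\noindent\emph{Step 3: the size of $\omega^+$.}
For each $y\in[0,4]$, we claim that
\begin{equation}\label{eq:env}
\omega\{u:|u|\ge yL-3\}\le p^{-J(y)+\epsilon/2}
\end{equation}
except with probability $p^{-c}$, where $c$ does not depend on $y$. A given block falls in this set with probability at most $p^{-y^2+o(1)}$. There are three cases.
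\begin{itemize}
\item A layer $t$ with $x+\delta\le y$ has at most $p^{3\epsilon-\delta^2+o(1)}$ blocks there in expectation.
\item A layer $t$ with $x+\delta>y$ has expected weight there at most $p^{4\epsilon+x^2-G(x)-y^2+o(1)}\le p^{-J(y)}$. Here we used $G(x)-x^2\ge\delta+J(y)-y^2$, which follows from (\ref{eq:P1}).
\item The base layer has at most $p^{\eta+3\epsilon-y_0^2+o(1)}$ blocks there in expectation if $y>y_0$. If $y\le y_0$, its expected weight there is at most $p^{-J(y)+o(1)}$.
\end{itemize}
Markov's inequality now gives (\ref{eq:env}).

The sets $B_t=[-t-1,-t)\cup[t,t+1)$, $t=0,1,\dots$, partition the line. Let $\tilde B_t$ be the set of points within distance $2$ of $B_t$, and let $B=\bigcup_{t\in\mathcal T}B_t$. If $u\in\tilde B_t$, then $|u-A|\ge|t-A|-3$. Applying (\ref{eq:env}) with $y=|t/L-\sqrt r|$ gives, with high probability, $\omega^+(\tilde B_t)\le p^{-G(t/L)+\epsilon}$ for all $t\le4L$. The union of the remaining $\tilde B_t$ has expected $\omega^+$-measure $O(p^{-4})$. Thus, with high probability,
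\begin{equation}\label{eq:copy}
\omega^+(\tilde B_t)\le v_t\ \text{ for all }t\in\mathcal T,\qquad
\omega^+\Bigl(\bigcup_{t\notin\mathcal T}\tilde B_t\Bigr)\le p^{-1-\delta/2}.
\end{equation}

Divide each unit interval of $B$ into cells of length $\Delta=1/\lceil p^{\epsilon/2}\rceil$. There are $O(Lp^{\epsilon/2})$ cells. The density of $X$ on $B_t$ is at least $p^{-x^2-o(1)}$. So in a cell $K\subset B_t$, the blocks of layer $t$ split into two independent Poisson processes, one of which has mean size $p^{2\epsilon}$ and positions uniform on $K$.

\medskip\noindent\emph{Step 4: proof of (a).}
By Poisson tail bounds, with high probability $\omega(K)\ge p^\epsilon v_t$ for all $t\in\mathcal T$ and all cells $K\subset B_t$. If layer $t$ is present, this follows from the last paragraph. If it was omitted, then $x<\sqrt\eta$, and the base layer has at least $p^{\eta-x^2+5\epsilon/2-o(1)}$ blocks in $K$ in expectation. Their weight is then at least $p^{-x^2-\epsilon}$, which exceeds $p^\epsilon v_t$ by (\ref{eq:P1}).

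For $z$ in such a cell, we get $(\omega*\phi_L)(z)\ge cLp^\epsilon v_t$. By (\ref{eq:copy}), $(\omega^+*\phi_L)(z)\le Lv_t+Lp^{-4}\le2Lv_t$. Hence, given $\omega$ and $Z$, an index with $Z_j\in B$ is a signal with probability at most $Cp^{-\epsilon}$.

Also by (\ref{eq:copy}), given $\omega$, the expected number of signals with $Z_j\notin B$ is at most $p^{-\delta/2}+2p\bar\Phi(2L)\to0$. It follows that $|\hat S\cap I_1|/\max\{|\hat S|,1\}\to0$ in probability under the prior. The prior concentrates on $\Cp$, so (a) follows.

\medskip\noindent\emph{Step 5: indistinguishability when $r<r^*$.}
We match moments within each cell, a local form of a standard lower bound technique (see Cai and Low, 2011). Fix an integer $d>2/\epsilon$. For a cell $K=[u_K,u_K+\Delta)$ and a measure $\mu$, let
\[
m_K(\mu)=\Bigl(\int_K\{(u-u_K)/\Delta\}^i\,\mu(du)\Bigr)_{i=0}^{d-1}.
\]
The following lemma is proved in Section \ref{sec:shift}.

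\begin{lemma}\label{lem:shift}
Let $T=\sum_{i=1}^MV_i\,(1,Y_i,\dots,Y_i^{d-1})$, where $M$ is Poisson$(\lambda)$, the $V_i$ are uniform on $[1,2]$, the $Y_i$ are uniform on $[0,1]$, and all are independent. For $z\in[0,1]^d$, the total variation distance between the laws of $T$ and $T+z$ is at most $C_d\lambda^{-1/2}$.
\end{lemma}

For $K\subset B_t$, set $z_K=m_K(\omega^+)\,1\{\omega^+(K)\le v_t\}\in[0,v_t]^d$. Define
\[
\mathcal X(\omega)=\bigl(\omega|_{B^c},\ (m_K(\omega))_K\bigr),\qquad
\mathcal Y(\omega)=\bigl(\omega|_{B^c},\ (m_K(\omega)+z_K)_K\bigr).
\]
Pass from $\mathcal X$ to $\mathcal Y$ by adding the shifts $z_K$ one at a time, from left to right. At the step for $K$, condition on $\omega|_{K^c}$. Since $A>\Delta$, each shift depends only on the part of $\omega$ to the left of its own cell. So the conditioning fixes $z_K$ and every coordinate other than $m_K(\omega)$.

By the Poisson property, $m_K(\omega)$ is independent of $\omega|_{K^c}$. By Step 3, it is the sum of $v_tT$, with $\lambda=p^{2\epsilon}$, and an independent vector. By Lemma \ref{lem:shift}, each step changes the law by at most $Cp^{-\epsilon}$ in total variation. The laws of $\mathcal X(\omega)$ and $\mathcal Y(\omega)$ are therefore within $O(Lp^{-\epsilon/2})$ of each other.

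We can thus couple two copies $\omega$ and $\omega'$ so that $\mathcal Y(\omega)=\mathcal X(\omega')$ with high probability. Suppose that this equality and (\ref{eq:copy}) hold, and that both total masses lie in $[1,2]$. The signed measure $\omega+\omega^+-\omega'$ equals $\omega^+$ on $B^c$, and its moments of order less than $d$ vanish on every cell. Since $\|\phi_L^{(d)}\|_1=C_dL^d$, Taylor's formula gives
\[
\|(\omega+\omega^+-\omega')*\phi_L\|_1\le p^{-1-\delta/2}+C(L\Delta)^d=o(1/p).
\]
The two normalized densities then differ by $o(1/p)$ in total variation, and their $p$-fold products differ by $o(1)$. So the laws of $Z$ at intensities $0$ and $\sqrt{2r\log p}$, averaged over the prior, have total variation distance tending to zero.

\medskip\noindent\emph{Step 6: the case $\eta=1$.}
Here $\Sigma=I$, and $r^*$ is the classical detection boundary. The conclusion of Step 5 for $r<r^*$ is the theorem of Ingster (1997); see also Donoho and Jin (2004).

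If $r<r_1=(1-\sqrt{1-\gamma})^2$, a union bound gives $\max_jZ_j\le L$ with high probability. On that event, $P(j\in I_1\mid Z)\le2\pi e^{AL-A^2/2}=2p^{2\sqrt r-r-\gamma}\to0$ for all $j$. This proves (a) for $\eta=1$.

\medskip\noindent\emph{Step 7: proofs of (b) and (c).}
The testing claim in (b) follows from Steps 5 and 6, since the prior concentrates on $\Cp$. Now take a rule as in (b). For fixed $p$ and nonsingular $\Sigma$, the law of $(Z,I_1)$ is continuous in the intensity in total variation. So the FNP guarantee extends to intensity zero, uniformly over the nonsingular matrices in $\Cp$.

At intensity zero, $I_1$ is independent of $Z$, and hence $\FNP(\hat S)=1-|\hat S|/p+o_P(1)$. Thus $|\hat S|\ge(1-\beta-\varepsilon)p$ with high probability under the prior. This event depends on $Z$ only. It therefore also has high probability under the prior at intensity $\sqrt{2r\log p}$, which proves (b).

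For (c), the rule must have $|\hat S|\ge(1-\beta)s$, which settles the case $r\ge\gamma$. Let $r<\gamma$. All but $o_P(s)$ signals have $Z_j\le A+h$. Given $Z$, an index with $Z_j\le A+h$ is a signal with probability at most $2\pi e^{A^2/2+Ah}=p^{r-\gamma+o(1)}$. On the event $\{|\hat S|<p^{1-r-\varepsilon}\}$, we therefore have $|\hat S\cap I_1|=o_P(s)$. The FNP guarantee forces the probability of this event to zero. \qed

\subsection{Proof of Lemma \ref{lem:shift}}\label{sec:shift}

We use the classical device of splitting off a uniform component. Let $(Y_1,\dots,Y_d)$ lie in a small neighborhood of a point of $(0,1)^d$ with distinct coordinates. Given these values, the sum of the first $d$ terms is uniform on the image of $[1,2]^d$ under an invertible Vandermonde matrix. If the neighborhood is small enough, all these images have bounded volume and contain one fixed axis-parallel cube. So the law of a sum of $d$ terms is a mixture that gives positive weight to the uniform law on that cube.

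Group the terms of $T$ in sets of $d$. Except with probability $O(1/\lambda)$, the number $k$ of groups drawn from the uniform component is at least $c\lambda$. Condition on which groups these are and on all other terms. Then $T$ is a translate of a vector with independent coordinates, each a sum of $k$ independent uniform variables.

Each coordinate has a log-concave density with variance of order $k$. That density is unimodal and bounded by $Ck^{-1/2}$. Shifting a unimodal density by at most $1$ moves it by at most its maximum in total variation. Summing over the $d$ coordinates completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:exact}}

Work on the event that $A$ is plausible with $q=\pi$, which has high probability by the proof of Theorem \ref{thm:valid}. Let $b\le A$ be any plausible value, with its $q$ from (C3). All estimates below are uniform in $b$ and $q$. We will choose constants $\sqrt r<x_1<x_2$, put $t_i=\lfloor x_iL\rfloor$ and $F_i=\pi\bar\Phi(t_i-A)$, and prove that
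\begin{equation}\label{eq:goal}
A-b=o(L),\qquad q\bar\Phi(t_i-b)=F_i\{1+o(1)\},\quad i=1,2 .
\end{equation}

\emph{Case 1: $r>r_3$.} This means $r+2\sqrt{r\theta}>\gamma$. Choose $x_1<x_2$ slightly below $\sqrt r+\sqrt\theta$, so that $0<(x_i-\sqrt r)^2<\theta$ and $x_i^2>\gamma+(x_i-\sqrt r)^2$. Then
\[
\bar\Phi(t_i)\le p^{-c}F_i,\qquad \pi w(t_i-A)\le p^{-c}F_i,\qquad pF_i\ge p^c .
\]
Condition (C3) at $(\pi,A)$ gives $R(t_i)=pF_i\{1+o(1)\}$. Insert this into (C2) for $b$, with $u=t_1$ and $t=t_2$. By Mills' ratio, $(t_2-t_1)(A-b)\le L^{7/4}+O(1)$, so $A-b=o(L)$.

Consequently $w(t_i-b)\le p^{-c}\bar\Phi(t_i-b)$. With $F_i'=q\bar\Phi(t_i-b)$, condition (C3) at $(q,b)$ now gives $|F_i-F_i'|=o(F_i+F_i')$. This proves (\ref{eq:goal}).

\emph{Case 2: $r_2<r\le r_3$.} Here $\gamma\le3\eta/4$ and $\theta\ge\eta/4$, so $r\le r_3\le\eta/4$. Since $r>\gamma-\eta/2$, we can choose $x_1<x_2$ slightly below $2\sqrt r$ with
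\[
x_i^2<\eta,\qquad \gamma+(x_i-\sqrt r)^2<(\eta+x_i^2)/2 .
\]
Then $p^{-\eta}\le w(t_i)=(p^{-\eta}\bar\Phi(t_i))^{1/2}\le p^{-c}F_i$. Put $F_i'=q\{\bar\Phi(t_i-b)-\bar\Phi(t_i)\}$. The bracket in (C3) is at most $3w(t_i)+2(p^{-\eta}F_i')^{1/2}$. Hence
\[
|R(t_i)/p-\bar\Phi(t_i)-F_i'|=o(F_i+F_i').
\]
The same bound holds at $(\pi,A)$, where $F_i'=F_i\{1+o(1)\}$. Comparing the two gives $F_i'=F_i\{1+o(1)\}$ at $(q,b)$ as well. In particular $q,b>0$, and
\[
c\,\frac{\phi(t_2-A)}{\phi(t_1-A)}\le\frac{F_2'}{F_1'}
=\frac{\int_0^b\phi(t_2-v)\,dv}{\int_0^b\phi(t_1-v)\,dv}
\le\frac{\phi(t_2-b)}{\phi(t_1-b)} .
\]
So $(t_2-t_1)(A-b)=O(1)$. It follows that $\bar\Phi(t_i)=o(\bar\Phi(t_i-b))$, and (\ref{eq:goal}) holds again.

In both cases, divide the relation in (\ref{eq:goal}) for $i=2$ by that for $i=1$, and use $\bar\Phi(v)\sim\phi(v)/v$. This gives $(t_2-t_1)(A-b)=o(1)$, so $\hat A=A+o_P(1/L)$. Therefore $\hat t=A+\Phi^{-1}(\beta)+o_P(1)$. By (\ref{eq:fnp}) and the monotonicity of $\FNP(\cdot)$, we obtain $\FNP(\hat t)=\beta+o_P(1)$. The bound on $R(\hat t)$ follows from (\ref{eq:size}). \qed

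\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Arias-Castro, E. and S. Chen (2017). Distribution-free multiple testing. \emph{Electron. J. Statist.} 11, 1983--2001.
\item Barber, R. F. and E. J. Cand\`es (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43, 2055--2085.
\item Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Cai, T. T., J. Jin and M. G. Low (2007). Estimation and confidence sets for sparse normal mixtures. \emph{Ann. Statist.} 35, 2421--2449.
\item Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
\item Cai, T. T. and W. Sun (2017). Optimal screening and discovery of sparse signals with applications to multistage high-throughput studies. \emph{J. R. Statist. Soc. B} 79, 197--223.
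\item Donoho, D. and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 962--994.
\item Efron, B. (2011). Tweedie's formula and selection bias. \emph{J. Amer. Statist. Assoc.} 106, 1602--1614.
\item Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{Z. Angew. Math. Mech.} 21, 364--379.
\item Hall, P. and J. Jin (2008). Properties of higher criticism under strong dependence. \emph{Ann. Statist.} 36, 381--402.
\item Hall, P. and J. Jin (2010). Innovated higher criticism for detecting sparse signals in correlated noise. \emph{Ann. Statist.} 38, 1686--1732.
\item Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6, 47--69.
\item Jeng, X. J. (2013). Identification of signal, noise, and indistinguishable subsets in high-dimensional data analysis. arXiv:1305.0220.
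\item Jeng, X. J. (2021). Estimating the proportion of signal variables under arbitrary covariance dependence. arXiv:2102.09053.
\item Jeng, X. J. and Y. Hu (2020). Weak signal inclusion under sparsity and dependence. arXiv:2006.15667.
\item Jeng, X. J., Y. Hu, Q. Sun and Y. Li (2024). Weak signal inclusion under dependence and applications in genome-wide association study. \emph{Ann. Appl. Statist.} 18; arXiv:2212.13574.
\item Kotekal, S. and C. Gao (2021). Minimax rates for sparse signal detection under correlation. arXiv:2110.12966.
\item Talagrand, M. (2011). \emph{Mean Field Models for Spin Glasses, Volume I}. Springer.
\item Wang, Y., P. Yang and A. B. Tsybakov (2024). Minimax estimation of functionals in sparse vector model with correlated observations. arXiv:2407.14778.
\item Wei, Z. (2026). Uniform FDR consistency of the Benjamini--Hochberg procedure under Gaussian dependence. arXiv:2611.40273.
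\item Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.
\end{list}

\end{document}
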